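# On the Probability That the Self-Adaptive Normal-Beta Prime Prior Collapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai and Ghosh proposed estimating both hyperparameters of the normal-beta prime prior by marginal maximum likelihood, partly because the estimate appeared unable to collapse to the point mass at zero. We ask how often it collapses. For pure noise, a Gaussian design with $n\le p\le n^{2-\varepsilon}$ and unknown error variance, the probability converges to one half of the probability that the zeta function of a Poisson process has no zero in $[1/\sqrt2,1)$. This limit lies between $0.2$ and $0.354$, and the exponent $2$ cannot be increased. If the tail parameter is kept bounded, the limit is one. For orthogonal designs we also find the exact boundary at which real signals prevent collapse. Below it the limit is the same as for pure noise, even for some signals that can be detected with vanishing error.

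*Keywords and phrases:* boundary estimates, empirical Bayes, linear regression, Poisson zeta function, scale mixtures of normal distributions.

## 1 Introduction

### 1.1 Background

Let $y\in\mathbb R^n$ follow the linear model
$$y=X\beta+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n),\tag{1.1}$$
where $X$ has columns $X_1,\dots,X_p$. The normal-beta prime (NBP) prior of Bai and Ghosh [1] takes, independently over $j$,
$$\beta_j\mid\omega_j^2,\sigma^2\sim\mathcal N(0,\sigma^2\omega_j^2),\qquad \pi(\omega_j^2)\propto(\omega_j^2)^{a-1}(1+\omega_j^2)^{-a-b}.\tag{1.2}$$
The parameter $a$ governs the mass near zero and $b$ governs the tails. In the *self-adaptive* NBP model, both are chosen by marginal maximum likelihood (MML) over the whole positive quadrant.

MML can return a degenerate prior, as Scott and Berger [11] showed for variable selection. The sparsity parameter is therefore often bounded away from zero by hand [2, 13]. Bai and Ghosh prove that each M-step of their EM algorithm has a strictly positive solution [1, Theorem 4.1], and conclude that the NBP model needs no such restriction. Their theorem is correct, but it concerns single iterations and does not locate the maximum of the marginal likelihood. We determine the probability that this maximum is degenerate.

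Existing results on boundary estimates suggest different answers. For one regular parameter the limiting probability is $1/2$ [5, 12], and Crainiceanu and Ruppert [6] found design-dependent departures from this value for a variance component. The closest work is that of Battey, McCullagh and Xiang [3], who treat independent observations from a two-component mixture. If the density ratio is attracted to a stable law of index $\alpha\in[1,2]$, they show that the estimated weight is zero with limiting probability $1/\alpha$. The limit is one for polynomial tails. They also treat a composite family whose tail index is bounded.

In the self-adaptive model the tail index is unbounded, the likelihood need not be concave, and for $p>n$ it does not factor over coordinates. The answer turns out to depend on a whole stable process, the Poisson zeta function that Kabluchko and Klimovsky [9] studied in connection with the random energy model. Our contributions are the following.

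- We find the limiting collapse probability for normal means, for orthogonal regression, and for Gaussian designs with $p\gg n$ and unknown variance. In each case it lies strictly between $1/5$ and $1/2$.
- For orthogonal designs, we find the boundary in sparsity and signal strength beyond which collapse disappears.
- We show that the probability tends to one if $b$ is fixed or bounded. The estimate escapes collapse only through values of $b$ that diverge with $p$.

### 1.2 Notation

Limits are taken as $p\to\infty$, and "with high probability" (w.h.p.) means with probability tending to one. We write $\ell=\log p$, $N$ for a standard normal variable, $e_j$ for a coordinate vector, and $\|\cdot\|$ for the Euclidean norm. The true parameters are $\beta_0$ and $\sigma_0^2$. The positive constants $C$ and $c_0$ may change from line to line, and never depend on $p$, $a$ or $b$.

## 2 Collapse of the NBP Model

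We consider three settings, each with a column scale $m$.

- **(D1)** $X=I_p$, the variance $\sigma^2=1$ is known, and $m=1$.
- **(D2)** $X^\top X=nI_p$, the variance $\sigma^2=1$ is known, and $m=n$.
- **(D3)** $X$ has independent $\mathcal N(0,1)$ entries and is independent of $\epsilon$, and $m=n$. As in [1], $\sigma^2$ has an $\mathcal{IG}(c,d)$ prior. The numbers $c,d,\sigma_0^2>0$ are fixed.

Put $v_j=m\omega_j^2$. Throughout, $r\in[0,1)$ and $v\in[0,\infty)$ are linked by $r=v/(1+v)$. Let $\pi_{a,b}$ be the law of $r_j$ under (1.2). For any law $\pi$ on $[0,1)$, write $\bar r=\int r\,d\pi$.

Let $f(\mathbf v)$ be the Bayes factor of the model with fixed scales $\mathbf v=(v_1,\dots,v_p)$ against $\beta=0$. Under (D1) and (D2), with $z=X^\top y/\sqrt m$,
$$f(\mathbf v)=\prod_{j=1}^pk_{r_j}(z_j),\qquad k_r(x)=\sqrt{1-r}\,e^{rx^2/2}.\tag{2.1}$$
Under (D3), we set $z=X^\top y/\|y\|$, and
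$$f(\mathbf v)=|\Sigma|^{-1/2}\left(\frac{\|y\|^2+2d}{y^\top\Sigma^{-1}y+2d}\right)^{n/2+c},\qquad \Sigma=I_n+\frac1n\sum_jv_jX_jX_j^\top.\tag{2.2}$$
Define $F(\pi)=\int f\,d\pi^{\otimes p}$. MML maximizes $F(a,b)=F(\pi_{a,b})$. Since $F\to1$ as $\bar r\to0$, the supremum is at least one.

We say that the estimate **collapses** on the event
$$\mathcal C=\Big\{\sup_{(a,b):\,\bar r\ge\eta}F(a,b)<1\ \text{ for every }\eta>0\Big\}.$$
On $\mathcal C$, every proper NBP prior has less evidence than $\beta=0$. Along every maximizing sequence, the prior and the posterior of $\beta$ converge to the point mass at zero.

The behavior of $F$ near the boundary is governed by the one-variable Bayes factors, through
$$Z(r)=\sum_{j=1}^p\{f(ve_j)-1\}.$$

**Proposition 2.1.** *For fixed data and $b>0$,*
$$\lim_{a\downarrow0}\frac{F(a,b)-1}{a}=S(b):=\int_0^1\frac{Z(r)}{r(1-r)}\Big(1+\frac vm\Big)^{-b}dr.$$
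*Moreover, $\sup F>1$ if $S(b)>0$ for some $b$, or if $Z'(0)>0$.*

*Proof.* See Appendix A. ∎

## 3 Collapse Probabilities Under the NBP Prior

### 3.1 Preliminaries

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. By [9, Theorem 2.6 and Corollary 2.7], the expression
$$\sum_{\Gamma_k\le K}\Gamma_k^{-r}-\int_1^Kx^{-r}dx+\frac1{r-1}\tag{3.1}$$
converges almost surely as $K\to\infty$, locally uniformly in $\operatorname{Re}r>1/2$. The limit $\zeta(r)$ is the meromorphic continuation of $\sum_k\Gamma_k^{-r}$, and $\zeta(r)\to-\infty$ as $r\uparrow1$. Define
$$\kappa(r)=\tfrac12\,\mathbb P\big(\zeta\text{ has no zero in }[r,1)\big),\qquad \tfrac12<r<1.$$

**Proposition 3.1.** *If $1/\sqrt2\le r<1$, then $1/5<\kappa(r)\le r/2$.*

*Proof.* See Appendix A. ∎

Let $w_m(r)=m\log(1+v/m)$. Its limit is $w(r)=-\log(1-r)$ under (D1), and $w(r)=r/(1-r)$ under (D2) and (D3). Let $r_*$ be the unique solution of $r-w(r)/w'(r)=1/2$. Thus
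$$r_*=0.813\ldots\ \text{ under (D1)},\qquad r_*=1/\sqrt2\ \text{ under (D2) and (D3)}.$$

### 3.2 Orthogonal Designs

**Theorem 3.1.** *Assume (D1) or (D2). Put $\theta_0=\sqrt m\,\beta_0$, and fix $\alpha\in(0,1)$ and $\mu>0$.*

*(i) Suppose that $\theta_0$ has at most $p^\alpha$ nonzero entries, each at most $\mu\sqrt{2\log p}$ in absolute value. If $\alpha<1/2$ and $\mu+\sqrt\alpha<1$, then*
$$\mathbb P(\mathcal C)\to\kappa(r_*),\qquad \mathbb P(\sup F>1)\to1-\kappa(r_*).\tag{3.2}$$

*(ii) Suppose that at least $p^\alpha$ entries are at least $\mu\sqrt{2\log p}$ in absolute value. If $\alpha>1/2$ or $\mu+\sqrt\alpha>1$, then $\mathbb P(\sup F>1)\to1$.*

*Proof.* See Appendix A. ∎

Part (i) includes $\beta_0=0$. The curve $\mu+\sqrt\alpha=1$ is the detection boundary of the test based on $\max_j|z_j|$. For $1/4<\alpha<1/2$ the optimal detection boundary is lower, namely $\mu^2=1/2-\alpha$ [7]. Between the two curves, higher criticism detects the signals with vanishing error, while the NBP estimate collapses as often as it does for pure noise.

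### 3.3 Regression With $p\gg n$

**Theorem 3.2.** *Assume (D3) and $\beta_0=0$.*

*(i) If $n\le p\le n^{2-\varepsilon}$ for some fixed $\varepsilon>0$, then (3.2) holds with $r_*=1/\sqrt2$.*

*(ii) If $n\to\infty$, $p/n^2\to\infty$ and $\sigma_0^2>d/c$, then $\mathbb P(\sup F>1)\to1$.*

*Proof.* See Appendix B. ∎

The limit in (i) does not depend on $c$, $d$ or $\sigma_0^2$. Part (ii) shows that this fails beyond $p\asymp n^2$, where the prior on $\sigma^2$ can decide the outcome.

**Theorem 3.3.** *Restrict the maximization to $b$ in a fixed bounded subset of $(0,\infty)$. Under the assumptions of Theorem 3.1(i) or Theorem 3.2(i), the restricted estimate collapses w.h.p.*

*Proof.* See Appendix B. ∎

Here is an informal account of the constant. Up to logarithms, $Z(r)$ has size $p^{r\vee1/2}$. It is Gaussian for $r<1/2$ and proportional to $\zeta(r)$ for $r>1/2$, the same transition as for sums of random exponentials [4, 9]. The parameter $b$ discounts $Z(r)$ by a factor $p^{-\lambda w(r)}$, where $\lambda>0$ is free. The maximizer of $(r\vee\frac12)-\lambda w(r)$ is either $0$ or a point of $[r_*,1)$, so the NBP family never sees the interval $(0,r_*)$. The point $0$ contributes the factor $1/2$, and $[r_*,1)$ contributes the zero-free event.

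## 4 Concluding Remarks and Future Work

Estimating the tail parameter lowers the limiting collapse probability of the NBP prior from one to $\kappa(r_*)$, which still exceeds $1/5$. A restriction or a hyperprior is therefore needed to rule out a degenerate maximizer. On $\mathcal C$, an EM run stopped after finitely many steps returns positive values of $(a,b)$, but these have less evidence than the null model.

Several questions remain. We have bounds on $\kappa$ but no closed form. We give no rate of convergence, and the logarithmic factors in the proofs suggest that it is slow. We allow nonzero signals only for orthogonal designs, and we do not treat the critical regime $p\asymp n^2$.

## Appendix A. Proofs of the Propositions and of Theorem 3.1

**Proof of Proposition 2.1.** Let $\mathbf v^{i}$ be $\mathbf v$ with coordinates $i,\dots,p$ set to zero. Telescoping twice gives
$$f(\mathbf v)-1-\sum_j\{f(v_je_j)-1\}=\sum_{i<j}\big\{f(\mathbf v^i+v_ie_i+v_je_j)-f(\mathbf v^i+v_ie_i)-f(\mathbf v^i+v_je_j)+f(\mathbf v^i)\big\}.\tag{A.1}$$
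If $f$ and its derivatives up to order two are bounded by $B$ on $\prod_k[0,v_k]$, each summand is at most $4B(v_i\wedge1)(v_j\wedge1)\le16Br_ir_j$ in absolute value. For fixed data, (2.1) and (2.2) admit such a bound on the whole orthant. Hence
$$F(\pi)=1+\int Z\,d\pi+O(\bar r^2),\qquad Z(r)=Z'(0)r+O(r^2).$$
As $a\downarrow0$, the density of $\pi_{a,b}/a$ converges to $(1+v/m)^{-b}/\{r(1-r)\}$ and is dominated by a multiple of it. This gives the limit $S(b)$. If $Z'(0)>0$, take $a=1$ and $b\to\infty$. Then $\bar r\asymp b^{-1}$ and $\int r^2d\pi=O(b^{-2})$, so eventually $F>1$. ∎

**Proof of Proposition 3.1.** The variable $\zeta(r)$ is centered and stable, with index $1/r$ and only positive jumps. Such a variable is negative with probability $r$ ([14]; see also [3, Section 4.2]). This is the upper bound.

Since $\kappa$ is nondecreasing, it suffices to prove the lower bound at $r_0=1/\sqrt2$. Condition on $\Gamma_1=x>1-r_0$, and let
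$$M(K)=\sum_{x<\Gamma_k\le K}(\Gamma_k/x)^{-r_0}-\int_x^K(s/x)^{-r_0}ds.$$
This is a martingale with total variance $V=x/(2r_0-1)$. Put $h=x/(1-r_0)-1$. For $r\in[r_0,1)$, integration by parts gives
$$x^r\zeta(r)=1-\frac{x}{1-r}+\int_x^\infty(s/x)^{r_0-r}dM(s)\le-h+\sup M.$$
The one-sided Kolmogorov inequality gives $\mathbb P(\sup M<h)\ge h^2/(h^2+V)$. This bound increases with $x$. At $x=0.4,\,0.5,\,0.6,\,0.8,\,1,\,1.5,\,2$ it exceeds $0.12,\,0.29,\,0.43,\,0.60,\,0.70,\,0.82,\,0.87$ respectively. Integrating the resulting step function against $e^{-x}$ gives $2\kappa(r_0)>0.407$. ∎

We next prove three lemmas that serve all three designs. Let $z^\circ=z-\theta_0$ under (D1) and (D2), and $z^\circ=z$ under (D3) with $\beta_0=0$. The $z_j^\circ$ are independent standard normal variables. Put
$$Z^\circ(r)=\sum_j\{k_r(z_j^\circ)-1\},\qquad u(r)=r\,p^{r\vee1/2},\qquad t(\pi)=\int u\,d\pi\ \ge\sqrt p\,\bar r.$$
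Since $k_r$ is the likelihood ratio of $\mathcal N(0,(1-r)^{-1})$ to $\mathcal N(0,1)$,
$$p\,\mathbb E[k_r(N);|N|>\sqrt{2\ell}]\le p^r,\qquad p\,\mathbb E[e^{rN^2};|N|\le\sqrt{2\ell}]\le C\sqrt\ell\,p^{2(r\vee1/2)}.\tag{A.2}$$
For an absolutely continuous process $Y$ on an interval $I\subset[0,1]$, we use
$$\mathbb E\sup_I|Y|\le\sup_I(\mathbb EY^2)^{1/2}+\sup_I(\mathbb EY'^2)^{1/2}.\tag{A.3}$$
Define $q$ by $\mathbb P(|N|>q)=1/p$, and put $T(r)=p\,\mathbb P(|N|>q\sqrt{1-r})$. Let $\xi(r)=(1-r)\zeta(r)$, with $\xi(1)=-1$.

**Lemma A.1.**

*(i) We have $c_0\ell^{-1/2}p^r\le T(r)\le C\ell^{1/2}p^r$. For $r_1>1/2$, the pair $(Z^{\circ\prime}(0)/\sqrt p,\ Z^\circ/T)$ converges in law in $\mathbb R\times C[r_1,1]$ to $(N/\sqrt2,\xi)$, with independent components.*

*(ii) For $r_0\le1/4$, $\ \mathbb E\sup_{0<r\le r_0}|Z^\circ(r)/r-Z^{\circ\prime}(0)|\le Cr_0\sqrt p$.*

*(iii) W.h.p., $|Z^\circ|\le\ell^2u$ on $(0,1)$.*

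*Proof.* (i) The argument is the usual truncation for such sums, as in [9], with a normalization that stays uniform up to $r=1$. Let $h$ be the normal hazard function. It is increasing, and $x\vee h(0)\le h(x)\le x+1$ for $x\ge0$. We have
$$T(r)=e^{rq^2/2}\frac{h(q)}{h(q\sqrt{1-r})},\qquad e^{q^2/2}\asymp p/\sqrt\ell.$$
This gives the bounds on $T$, and shows that $k_r(q)/T(r)\to1-r$ uniformly on $[0,1]$.

Let $q(x)$ solve $\mathbb P(|N|>q(x))=x/p$. Then $|z_j^\circ|=q(U_j)$ with $U_j$ independent and uniform on $(0,p)$. Put
$$g(x)=e^{(q(x)^2-q^2)/2}=\frac{h(q)}{x\,h(q(x))}.$$
This converges to $1/x$ locally uniformly. For $x\ge1$ we have $1/x\le g(x)\le1$. Hence $q-q(x)\le\sqrt{2\log x}$, and so $g(x)\le C(1+\sqrt{\log x})/x$.

Since $k_r(q)\int_0^1g^r=T(r)$ and $k_r(q)\int_0^pg^r=p$,
$$\frac{Z^\circ(r)}{T(r)}=-1+\frac{k_r(q)}{T(r)}\Big\{\sum_{U_j\le K}g(U_j)^r-\int_1^Kg^r+V_K(r)\Big\},$$
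where $V_K$ is the centered sum over $U_j>K$. On $[r_1,1]$, the variances of $V_K$ and $V_K'$ are at most $C\int_K^\infty(1+\log x)^3x^{-2r_1}dx$. By (A.3), $\mathbb E\sup|V_K|\to0$ as $K\to\infty$, uniformly in $p$. The points $U_j\le K$ converge to a Poisson process, so (3.1) gives the limit $\xi$.

The points $U_j\le K$ contribute $O_P(\ell)$ to $Z^{\circ\prime}(0)=\sum_j(z_j^{\circ2}-1)/2$. Given these points, the other summands are independent, have total mean $O(\ell)$, and obey the central limit theorem. This gives joint convergence and independence.

(ii) The supremum is at most $\int_0^{r_0}|Z^{\circ\prime\prime}|$. For $r\le1/4$, the variable $\partial_r^2k_r(N)$ is centered and has bounded variance.

(iii) Parts (i) and (ii) cover $(0,1/4]$ and $[3/4,1)$. On $[1/4,3/4]$, truncate the summands at $|z_j^\circ|\le\sqrt{2\ell}$, which w.h.p. changes nothing. By (A.2), the mean shifts by at most $p^r$. After centering and dividing by $p^{r\vee1/2}$, the process and its derivative have standard deviation $O(\ell^{5/4})$. Now apply (A.3). ∎

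Define
$$H(r)=\tfrac12+(r_*-\tfrac12)\frac{w(r)}{w(r_*)}\quad(r\le r_*),\qquad H(r)=r\quad(r\ge r_*).$$
Since $r$ is a strictly concave function of $w(r)$, $H$ is the least majorant of $r\vee\frac12$ that is concave in $w(r)$. It is strictly larger than $r\vee\frac12$ on $(0,r_*)$.

**Lemma A.2.** *Fix $0<r_0<1/2<r_1<r_*$ and $\varepsilon>0$. For large $p$, every $\pi=\pi_{a,b}$ with $\bar r\le p^{-1/5}$ satisfies*
$$\int_{r_0}^{r_1}p^{H(r)}d\pi\le p^\varepsilon t(\pi).$$

*Proof.* Put $\lambda=(a+b)/m$ and $U=m\omega^2/(1+\omega^2)\le v$. Then $U/m$ is Beta$(a,b)$, so $\mathbb EU=a/\lambda$ and $\mathbb EU^2\le a(a+1)/\lambda^2$. By the Cauchy–Schwarz inequality,
$$\bar r\ge\frac{(\mathbb EU)^2}{\mathbb EU+\mathbb EU^2}\ge\frac a{1+a+\lambda}.$$
Thus $a=o(1+\lambda)$ uniformly. The density of $\pi$ is proportional to $v^ae^{-\lambda w_m(r)}/\{r(1-r)\}$. On compact subsets of $(0,1)$, uniformly in $(a,b)$,
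$$\log\pi(r)=\text{const}-\lambda w(r)+O(1)+o(\lambda).\tag{A.4}$$

Choose $\varepsilon'$ small and then $\eta$ much smaller. For $r\in[r_0,r_1]$, let $s=w(r)/w(r_*)-\varepsilon'\in(0,1)$. For $x\in[\eta,2\eta]$ and $x'\in[r_*-\eta,r_*]$,
$$(1-s)w(x)+sw(x')\le w(r)-\tfrac12\varepsilon'w(r_*),\qquad \tfrac12(1-s)+sx'\ge H(r)-2\varepsilon'.$$
By (A.4), $\pi(r)\le C\pi(x)^{1-s}\pi(x')^s$. The arithmetic-geometric mean inequality now gives
$$p^{H(r)}\pi(r)\le Cp^{2\varepsilon'}\{u(x)\pi(x)+u(x')\pi(x')\}.$$
Integrate over $x$, $x'$ and $r$. ∎

**Lemma A.3.** *Suppose that for some $\varepsilon_0>0$, w.h.p.,*
$$|Z(r)-Z^\circ(r)|\le r\,p^{H(r)-\varepsilon_0}\quad\text{for all }r\in(0,1).\tag{A.5}$$
*Let $\mathcal E(Z)$ be the event that $\int Z\,d\pi\le-t(\pi)/\ell$ for every $\pi=\pi_{a,b}$ with $\bar r\le p^{-1/5}$. Then*
$$\liminf\mathbb P(\mathcal E(Z))\ge\kappa(r_*),\qquad\liminf\mathbb P\big(S(b)>0\text{ for some }b\big)\ge1-\kappa(r_*).$$
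*If $b$ is restricted to a bounded set, $\mathcal E(Z)$ holds w.h.p. Both statements about $\mathcal E(Z)$ also hold for $\mathcal E(Z^\circ)$.*

*Proof.* Take $r_0$ small and $r_1<r_*$ close to $r_*$. Outside $[r_0,r_1]$, (A.5) gives $|Z-Z^\circ|\le p^{-\varepsilon_0/2}u$. Consider the event
$$Z^\circ(r)\le-\eta r\sqrt p\ \text{ on }(0,r_0],\qquad Z^\circ\le-\eta T\ \text{ on }[r_1,1).$$
By Lemma A.1, its lower limiting probability can be made to exceed any number below $\kappa(r_*)$, by choosing first $\eta$ and $r_1$, and then $r_0$. On this event, $Z\le-c_0\ell^{-1/2}u$ outside $[r_0,r_1]$. Inside that interval, $u+|Z|\le p^{H-2\varepsilon}$ w.h.p. for some $\varepsilon>0$. Lemma A.2 gives
$$\int Z\,d\pi\le-c_0\ell^{-1/2}t(\pi)+p^{-\varepsilon}t(\pi)\le-t(\pi)/\ell.$$

If $b$ is bounded, then $a\to0$ and $\lambda$ is bounded in the proof of Lemma A.2. Fix $r_*<r_1<r_2<r_3<1$. The formula for the density gives $\int_0^{r_1}r\,d\pi\le C\pi([r_2,r_3])$. Hence, w.h.p.,
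$$\int_0^{r_1}(u+|Z|)\,d\pi\le C\ell^2p^{r_1-r_2}t(\pi).$$
Only the condition $Z^\circ\le-T/2$ on $[r_1,1)$ is now needed. Since $\xi(1)=-1$, its lower limiting probability tends to one as $r_1\uparrow1$. These arguments apply equally to $Z^\circ$.

We turn to $S$. Given $\Gamma_2,\Gamma_3,\dots$, the maximum of $\zeta$ over $[r_*,1)$ is strictly decreasing in the continuously distributed variable $\Gamma_1$. It is therefore almost surely nonzero. So with probability $1-\kappa(r_*)$, either $N>0$ or $\xi>0$ on some closed interval $J\subset(r_*,1)$ with rational endpoints. By Lemma A.1 and passage to finitely many intervals, it suffices to treat two cases, for fixed $\eta>0$ and $J$.

*Case 1: $Z^{\circ\prime}(0)>\eta\sqrt p$.* Then $Z'(0)>0$ by (A.5). As $b\to\infty$, the weight multiplying the bounded function $Z(r)/r$ in $S(b)$ concentrates at zero. So $S(b)>0$ for large $b$.

*Case 2: $Z^\circ>\eta T$ on $J$.* Let $x$ be the midpoint of $J$ and take $b=m\ell/w'(x)$. Then
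$$S(b)=\int_0^1\frac{Z(r)}r\,p^{-w_m(r)/w'(x)}\frac{dr}{1-r}.$$
The function $H-w/w'(x)$ has its unique maximum at $x$, with value $\Phi>1/2$. The integral over $J$ is at least $p^{\Phi-o(1)}$.

Elsewhere we use $|Z|\le2\ell^2rp^H$. Choose $r_2<1$ to the right of $J$ with $w(r_2)\ge2w'(x)$. The set $(0,r_2)\setminus J$ contributes $O(p^{\Phi-\varepsilon})$ for some $\varepsilon>0$. The interval $[r_2,1)$ contributes $o(1)$, because $(1-r)^{-1}\le e^{w_m(r)}$. Hence $S(b)>0$. ∎

**Proof of Theorem 3.1.** (i) We first verify (A.5). Under (D1), $H$ is concave in $v$, so it dominates the function $H$ of (D2). It therefore suffices to use the latter, which is
$$H(r)=s^2+(1-s)^2v,\qquad s=r\vee2^{-1/2}.$$
For $x\in[0,\sqrt\alpha]$, put $g=\sqrt\alpha-x$. The Cauchy–Schwarz inequality and $\mu+\sqrt\alpha<1$ give
$$r(\mu+x)^2\le(\mu+x-1+s)_+^2+(1-s)^2v<(s-g)^2+(1-s)^2v.$$
Also $\alpha-x^2+(s-g)^2=s^2-2g(s-\sqrt\alpha)\le s^2$. At $r=1$ these relations hold with $(1-s)^2v$ read as zero. By compactness, there is $\varepsilon_0>0$ such that
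$$\alpha-x^2+r(\mu+x)^2\le H(r)-2\varepsilon_0\qquad\text{for }x\in[0,\sqrt\alpha],\ r\in[0,1].$$

Let $\mathcal S$ be the support of $\theta_0$, and let $x_j=|z_j^\circ|/\sqrt{2\ell}$. W.h.p., $\max_{\mathcal S}x_j\le\sqrt\alpha$. By Markov's inequality for the truncated sum, also $\sum_{\mathcal S}p^{x_j^2}\le\ell p^\alpha$ w.h.p. Since $|k_r(x)-1|\le r(1+x^2)e^{rx^2/2}$,
$$|Z(r)-Z^\circ(r)|\le C\ell r\sum_{j\in\mathcal S}p^{r(\mu+x_j)^2}\le C\ell^2r\,p^{H(r)-2\varepsilon_0}.$$
This proves (A.5).

By (2.1), $\log F(\pi)\le\int Z\,d\pi$. On $\mathcal E(Z)$, therefore, $\log F(a,b)\le-\sqrt p\,\bar r/\ell$ whenever $\bar r\le p^{-1/5}$.

For larger $\bar r$, let $g_\pi(x)=\log\int k_r(x)\,d\pi$. It is even, and $0\le g_\pi'(x)\le x$ for $x\ge0$. Hence
$$\log F(\pi)\le p\,\mathbb Eg_\pi(N)+\int_0^\infty x\,\Big|\#\{j:|z_j^\circ|>x\}-p\,\mathbb P(|N|>x)\Big|\,dx+\frac12\sum_{j\in\mathcal S}z_j^2.$$
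The last two terms do not depend on $\pi$ and are $O_P(\sqrt p)$. The quantity $-\mathbb Eg_\pi(N)$ is a Kullback–Leibler divergence. Pinsker's inequality, applied to the set $[-1,1]$, bounds it below by $c_0\bar r^2$. So w.h.p. $F\le1/2$ whenever $\bar r>p^{-1/5}$.

Lemma A.3 and Proposition 2.1 now give $\liminf\mathbb P(\mathcal C)\ge\kappa(r_*)$ and $\liminf\mathbb P(\sup F>1)\ge1-\kappa(r_*)$. The two events are disjoint, which proves (3.2).

(ii) The variable $Z'(0)$ has mean $\|\theta_0\|^2/2$ and variance $p/2+\|\theta_0\|^2$. If $\alpha>1/2$, it is positive w.h.p.

If $\mu+\sqrt\alpha>1$, then w.h.p. $\max_jz_j^2\ge2(1+\varepsilon)\ell$ for some $\varepsilon>0$. Since $k_r\ge1-r$, we have $Z(r)\ge-pr$ everywhere, and $Z\ge p^{1+\varepsilon/2}$ on a fixed compact interval near $1$. For $b=m$ we have $e^{-v}\le(1+v/m)^{-b}\le1-r$. Thus $S(m)\ge c_0p^{1+\varepsilon/2}-p>0$. In both cases Proposition 2.1 applies. ∎

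## Appendix B. Proofs of Theorems 3.2 and 3.3

Until the proof of Theorem 3.2(ii), we work under the assumptions of Theorem 3.2(i). We condition on $y$ with $\sigma_0^2/2\le\|y\|^2/n\le2\sigma_0^2$, and rotate so that $y=\|y\|e_1$. Then $z$ is the first row of $X$.

Put $\delta=\ell^4p^{1/4}n^{-1/2}$, so that $p^{-1/4}\le\delta\le p^{-c_0}$. We write $\tilde O(x)$ for a quantity bounded in absolute value by $\ell^Cx$. A quantity is *negligible* if it is $O(p^{-k})$ for every $k$, uniformly in $\pi$ and $j$. Define
$$A=\Big\{x\in\mathbb R^n:|x_1|\le\sqrt{2\ell},\ \big|\|x\|^2/n-1\big|\le\ell/\sqrt n\Big\},$$
$$G=\big\{X_j\in A\text{ for all }j,\ \|z\|^2\le p+\ell\sqrt p\big\}.$$
The event $G$ holds w.h.p.

On $G$, the rank-one matrix $\Sigma^{-1/2}X_jX_j^\top\Sigma^{-1/2}/n$ has norm at most $2\wedge v_j^{-1}$. Also $f\le p^{Cn}|\Sigma|^{-1/2}$, because $d>0$. From (2.2) we obtain
$$\Big|\frac{\partial\log f}{\partial\log(1+v_j)}\Big|+\Big|\frac{\partial^2\log f}{\partial v_i\partial v_j}\Big|\le Cn,\qquad f\le e^{-p}\ \text{ if }\max_j\log(1+v_j)\ge p^2.\tag{B.1}$$

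We also need a change of measure. Put $R=\|y\|/\sigma$, $\gamma=\beta/\sigma$ and $\theta=\sqrt n\gamma$. Let $\nu$ be the prior law of $\theta_j$ under $\pi$, and let $\rho$ be the posterior law of $R$ under $\beta=0$. Then
$$F(\pi)=\iint L\,d\rho\,d\nu^{\otimes p},\qquad L=\exp\big\{R^2/2-\|Re_1-X\gamma\|^2/2\big\}.$$
The density of $\rho$ relative to the chi law $\chi_n$ is proportional to $(R^2/n)^ce^{-dR^2/\|y\|^2}$. Hence $\rho\le C\chi_n$.

For fixed $\gamma$, the measure $Q_\gamma=L\,\chi_n(dR)\,\mathbb P(dX)$ is a probability measure. With $\tau=1+\|\gamma\|^2$, it makes $R/\sqrt\tau$ a $\chi_n$ variable. Given $R$, it makes $X$ a standard Gaussian matrix conditioned on $X\gamma+\epsilon'=Re_1$, where $\epsilon'\sim\mathcal N(0,I_n)$. In particular $\mathbb Ef(\mathbf v)\le C$ for every $\mathbf v$, and under $Q_\gamma$,
$$z\mid R\sim\mathcal N\big(R\gamma/\tau,\ I_p-\gamma\gamma^\top/\tau\big).\tag{B.2}$$
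By rotation invariance, $X^\top X$ has the same law under $Q_\gamma$ as under $\mathbb P$.

**Lemma B.1.** *W.h.p., $|Z-Z^\circ|\le\tilde O(\delta)u$ on $(0,1)$, and*
$$\Big|F(\pi)-1-\int Z\,d\pi\Big|\le\bar r/p\quad\text{for every }\pi\text{ with }\bar r\le p^{-20}.$$

*Proof.* Let $s_j=n^{-1}\sum_{i\ge2}(X_{ij}^2-1)$. These variables are centered, independent of each other and of $z$, and have variance at most $2/n$. Expanding (2.2) on $G$ gives, uniformly in $r$,
$$f(ve_j)=k_r(z_j)\big\{1-\tfrac12r(1+rz_j^2)s_j+\tilde O(r/n)\big\}.$$
By Lemma A.1(iii), the remainders sum to $\tilde O(rp/n)$. By (A.2) and (A.3), w.h.p.,
$$\sup_r\ p^{-(r\vee1/2)}\Big|\sum_je^{rz_j^2/2}(1+rz_j^2)s_j1\{|z_j|\le\sqrt{2\ell}\}\Big|=\tilde O(n^{-1/2}).$$
This proves the first claim.

Place a grid of mesh $p^{-3}$ on $\log(1+v)\in[0,p^2]$. At most $p^{6k}$ grid vectors have exactly $k$ nonzero coordinates. Since $\mathbb Ef\le C$, w.h.p. $f\le p^{7k}$ at all of them, for all $k$. Rounding down and using (B.1), we get for every $\mathbf v$
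$$f(\mathbf v)\le2p^{7k(\mathbf v)},\qquad k(\mathbf v)=\#\{j:\log(1+v_j)\ge p^{-3}\}.$$
So we may take $B=Cn^2p^{7k(\mathbf v)}$ in (A.1). Each coordinate is counted in $k(\mathbf v)$ with prior probability at most $2p^3\bar r$. The integral of (A.1) is therefore at most $Cp^{18}\bar r^2(1+2p^{10}\bar r)^p\le\bar r/p$ in absolute value. ∎

The next lemma replaces the inequality $\log F\le\int Z\,d\pi$ used for orthogonal designs.

**Lemma B.2.** *Let $\pi$ be a nonrandom law on $[0,1)$ with $\bar r\ge p^{-21}$. If $\bar r>\ell^3/\sqrt p$, the event $G\cap\{F(\pi)>1-p^{-21}\}$ has negligible probability. Otherwise, its intersection with $\{\int Z^\circ d\pi\le-t(\pi)/(2\ell)\}$ has negligible probability.*

*Proof.* Write $t=t(\pi)$.

*Step 1: truncation.* We claim that $Q_\gamma(G)$ is negligible if $\|\theta\|^2>\ell^2\sqrt p$ or $\max_j|\theta_j|>\ell$. Up to a negligible event, $R^2\ge n\tau/2$.

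If $\|\theta\|^2>\ell^2\sqrt p$, the mean in (B.2) has squared norm at least $\ell^2\sqrt p/4$. The components of $z$ orthogonal to $\gamma$ contribute a $\chi^2_{p-1}$ variable. So the bound on $\|z\|^2$ in $G$ fails outside a negligible event. In the remaining case, $\tau\le2$ and some $z_j$ has mean at least $\ell/2$ in absolute value, so $X_j\notin A$ outside a negligible event. This proves the claim. By Markov's inequality, such $\theta$ contribute a negligible amount to $F1_G$, outside a negligible event.

We have $\int(\theta^2\wedge1)\,d\nu\ge c_0\bar r$. If $\bar r>\ell^3/\sqrt p$, Chernoff's bound shows that $\{\|\theta\|^2\le\ell^2\sqrt p\}$ has negligible prior mass. This proves the first assertion.

Now let $\bar r\le\ell^3/\sqrt p$. Let $q_0=\nu(|\theta|>\ell)$, and let $\bar\nu$ be $\nu$ conditioned on $[-\ell,\ell]$. Then
$$q_0\le2\bar r,\qquad pq_0\le p\int e^{-\ell^2/(2v)}d\pi\le2t,\qquad\int\theta^2d\bar\nu\le4\ell^2\bar r.\tag{B.3}$$
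It remains to bound $(1-q_0)^pM_p$, where $M_p=\iint L\,d\rho\,d\bar\nu^{\otimes p}$.

*Step 2: revealing the columns.* Put $W_j=Re_1-\sum_{i\le j}\gamma_iX_i$ and $\tau_j=1+\sum_{i>j}\gamma_i^2$. Averaging $L$ over the later columns gives
$$L_j=\tau_j^{-n/2}\exp\big\{R^2/2-\|W_j\|^2/(2\tau_j)\big\}.$$
Then $M_j=\iint L_j\,d\rho\,d\bar\nu^{\otimes p}$ is a martingale. Let $\Pi_j$ be the law of $(R,\theta)$ with density $L_j/M_j$ relative to $\rho\otimes\bar\nu^{\otimes p}$. Direct integration gives $\int L_0\,d\rho\le\tau_0^c$. By (B.3), $\log M_0\le\tilde O(p\bar r/n)\le\tilde O(\delta)t$.

We have $L_j/L_{j-1}=\Lambda(X_j)$, where $\Lambda$ is the density relative to $\mathcal N(0,I_n)$ of
$$\mathcal N\big(\theta_jh,(1-\vartheta)I_n\big),\qquad h=\frac{W_{j-1}}{\sqrt n\,\tau_{j-1}},\qquad\vartheta=\frac{\theta_j^2}{n\tau_{j-1}}.\tag{B.4}$$
This is also the law of $X_j$ under $Q_\gamma$, given $R$ and the earlier columns. With $g_j=W_{j-1}/\sqrt n-e_1$, define
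$$D_j=\{\|g_j\|\le\delta,\ \tau_j\le1+\delta\},\qquad D_j'=D_j\cap\{|g_j^\top X_j|\le\delta\ell^2\}.$$
Neither set involves $\theta_j$.

Draw $\theta$ from $\bar\nu^{\otimes p}$ and then $(R,X)$ from $Q_\gamma$. By (B.3), Bernstein's inequality and chi-square concentration, outside a negligible event,
$$\|\theta\|^2\le\ell^6\sqrt p,\qquad \Big|\frac R{\sqrt{n\tau}}-1\Big|\le\frac\ell{\sqrt n},\qquad\Big\|\sum_{i<j}\gamma_iX_i\Big\|\le2\|\theta\|.$$
These bounds imply $D_j$. By (B.4), $D_j\setminus D_j'$ is negligible too. Since $\rho\le C\chi_n$, it follows that
$$\mathbb E\big[M_p\{1-\Pi_j(D_j')\}\big]=\mathbb E\big[M_j\{1-\Pi_j(D_j')\}\big]$$
is negligible. So outside a negligible event, either $M_p\le1/4$ or every $1-\Pi_j(D_j')$ is negligible.

*Step 3: one increment.* Fix the earlier columns and a point $(R,\theta_{-j})\in D_j$. Let $\nu'$ be the conditional law of $\theta_j$ under $\Pi_{j-1}$. Since $\partial\log L_{j-1}/\partial\theta_j^2=O(\delta)$, the law $\nu'$ is symmetric and has density $1+\tilde O(\delta)$ relative to $\bar\nu$.

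For scalar $\theta$, let $K_\theta(x)=e^{-\theta^2/2}\cosh(\theta x)$. For $x\in\mathbb R^n$, put
$$\Delta(x)=\int\Lambda(x)\,d\nu'-\int K_\theta(x_1)\,d\bar\nu.$$
This is a difference of two likelihood ratios, so $\Delta(X_j)$ has mean zero. Let
$$B_j=\Big\{x:|x_1|\le\ell^2,\ \big|\|x\|^2/n-1\big|\le\ell/\sqrt n,\ |g_j^\top x|\le\delta\ell^2\Big\}.$$
The complement of $B_j$ is negligible under (B.4) and under $\mathcal N(\theta e_1,I_n)$ for $|\theta|\le\ell$. So $\mathbb E[|\Delta(X_j)|;X_j\notin B_j]$ is negligible.

The average of $\Lambda(x)$ over $\theta_j=\pm\theta$ is
$$(1-\vartheta)^{-n/2}\exp\Big\{-\frac{\vartheta\|x\|^2+\theta^2\|h\|^2}{2(1-\vartheta)}\Big\}\cosh\frac{\theta h^\top x}{1-\vartheta}.$$
On $B_j$ we have $\|h\|=1+O(\delta)$ and $h^\top x=x_1+\tilde O(\delta)$. The display therefore equals $K_\theta(x_1)\exp\{\theta^2\tilde O(\delta)\}$. Moreover,
$$|K_\theta(x_1)-1|\le\theta^2(1+x_1^2)\{1+K_\theta(x_1)\},\qquad\int\theta^2K_\theta(x_1)\,d\nu=\int(r+r^2x_1^2)k_r(x_1)\,d\pi.$$
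Write $\Delta=\int(\Lambda-K_\theta)\,d\nu'+\int(K_\theta-1)\,d(\nu'-\bar\nu)$ and use (B.3). This gives
$$|\Delta(x)|\le\tilde O(\delta)\psi(x_1)\ \text{ on }B_j,\qquad\psi(x_1)=\int r\{1+k_r(x_1)\}\,d\pi.$$
We have $\psi\le2t$ on $[-\sqrt{2\ell},\sqrt{2\ell}]$. By (A.2) and Minkowski's inequality,
$$p\,\mathbb E[\psi(N);|N|>\sqrt{2\ell}]\le2t,\qquad p\,\mathbb E[\psi(N)^2;|N|\le\sqrt{2\ell}]=\tilde O(t^2).$$

*Step 4: summation.* Define
$$Y_j=\int_{D_j}\Delta(X_j)\,1\{X_j\in A\cap B_j\}\,d\Pi_{j-1}.$$
By Step 3, $|Y_j|\le\tilde O(\delta)t$. Given the earlier columns, $Y_j$ has mean $\tilde O(\delta)t/p$ and variance $\tilde O(\delta^2)t^2/p$. Negligible terms are absorbed here because $t\ge p^{-20.5}$.

Freedman's inequality [8] states that a martingale started at zero, with increments bounded by $B$ and total conditional variance at most $B^2$, exceeds $xB$ with probability at most $e^{-x^2/(2+2x)}$. Taking $x=\ell^2$ gives $\sum_jY_j\le\tilde O(\delta)t$ outside a negligible event.

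On $G$,
$$\frac{M_j\Pi_j(D_j')}{M_{j-1}}=\int_{D_j'}\Lambda(X_j)\,d\Pi_{j-1}\le Y_j+\int K_\theta(z_j)\,d\bar\nu.$$
Since $\int K_\theta\,d\nu=\int k_r\,d\pi$ and $K_\theta\ge0$,
$$\sum_j\int\{K_\theta(z_j)-1\}\,d\bar\nu\le\frac{\int Z^\circ d\pi+pq_0}{1-q_0}.$$
Suppose that $M_p>1/4$ and $\int Z^\circ d\pi\le-t/(2\ell)$. We take logarithms, use $\log x\le x-1$, and sum over $j$. Outside a negligible event, (B.3) gives
$$\log\{(1-q_0)^pM_p\}\le-\frac t{2\ell}+2pq_0^2+\tilde O(\delta)t\le-\frac t{3\ell}.$$
Thus $F(\pi)$ is at most $\max\{1/4,e^{-t/(3\ell)}\}$ plus a negligible amount. This is less than $1-p^{-21}$. ∎

**Proof of Theorem 3.2.** (i) By Lemma B.1, (A.5) holds. Lemma A.3 and Proposition 2.1 give $\liminf\mathbb P(\sup F>1)\ge1-\kappa(r_*)$. It remains to show that $\mathcal E(Z^\circ)$ implies $\mathcal C$, outside an event of vanishing probability.

For $\bar r\le p^{-20}$, Lemma B.1 gives, on $\mathcal E(Z^\circ)$,
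$$F(\pi)-1\le-t(\pi)/\ell+\tilde O(\delta)t(\pi)+\bar r/p\le-\bar r.$$

For $\bar r>p^{-20}$ we reduce to polynomially many laws. Place a grid of mesh $p^{-30}$ on $\log(1+v)\in[0,p^2]$. Call two NBP laws equivalent if their distribution functions agree on the grid after rounding down to multiples of $p^{-62}$.

The log ratio of two distinct beta prime densities is a linear combination of $1$, $\log\omega^2$ and $\log(1+\omega^2)$. By Rolle's theorem it has at most two zeros. Their distribution functions therefore cross at most once, and the subgraphs of these functions shatter no three points. Sauer's lemma [10] states that such a family has at most $1+k+\binom k2$ traces on $k$ points. Hence there are at most $p^C$ equivalence classes.

Let $\pi^\flat$ be obtained from $\pi$ by rounding $\log(1+v)\wedge p^2$ down to the grid. For each class, choose one member, round it in this way, add mass $2p^{-62}$ at every grid point, and normalize. Call the result $\pi'$. Every $\pi$ in the class satisfies $\pi^\flat\le(1+Cp^{-30})\pi'$. By (B.1),
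$$F(\pi)\le(1+Cp^{-28})F(\pi')+e^{-p}.$$
On $G$, the functions $r$, $u$ and $Z^\circ$ are bounded by $C\ell p^2$, and are Lipschitz in $\sqrt{1-r}$ with the same constant. Their integrals under $\pi$ and $\pi'$ therefore differ by $O(p^{-27})$.

Consequently, if $\pi$ has $\bar r>p^{-20}$, then $\pi'$ has mean at least $p^{-21}$. On $\mathcal E(Z^\circ)$, either that mean exceeds $\ell^3/\sqrt p$, or $\int Z^\circ d\pi'\le-t(\pi')/(2\ell)$. Lemma B.2 and a union bound give $F(\pi')\le1-p^{-21}$ for all these classes. Hence $F(\pi)\le1-p^{-22}$.

We have shown that $F(a,b)\le1-(\bar r\wedge p^{-22})$ on the whole quadrant, which implies $\mathcal C$. Since $\mathcal C$ and $\{\sup F>1\}$ are disjoint, (3.2) follows.

(ii) Differentiating (2.2) gives
$$Z'(0)=\frac12\sum_j\Big\{\Big(1+\frac{2c}n\Big)\frac{\|y\|^2}{\|y\|^2+2d}\,z_j^2-\frac{\|X_j\|^2}n\Big\}=\frac pn\Big\{c-\frac d{\sigma_0^2}+o_P(1)\Big\}+O_P(\sqrt p).$$
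This is positive w.h.p., and Proposition 2.1 applies. ∎

**Proof of Theorem 3.3.** The proofs of Theorems 3.1(i) and 3.2(i) bound $F(a,b)$ using the inequality that defines $\mathcal E$ only at the same pair $(a,b)$. They therefore apply to any subfamily. For bounded $b$, Lemma A.3 shows that $\mathcal E(Z)$ and $\mathcal E(Z^\circ)$ hold w.h.p. ∎
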